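# Stochastic Portfolio Optimization with Power Utility: Existence and Nonexistence of Closed Forms in One-Factor Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

An investor with power utility consumes and invests over an infinite horizon. The interest rate and the market price of risk depend on one factor, which is correlated with the stock. Three families of models are treated: Gaussian models (Vasicek, Kim–Omberg), Heston-type models, and a CIR interest rate with a lognormal stock, the last two under the Feller condition. A function is said to have a closed form if it can be built in finitely many steps by solving linear differential equations, first-order differential equations and implicit equations. Assume that the value function is finite and, in the Heston-type models with relative risk aversion below one, exclude one value of the discount rate. We prove that the value function then has a closed form if and only if the market is complete or the coefficients satisfy one explicit identity. The identity never holds when relative risk aversion exceeds one. For relative risk aversion below one it produces new explicit solutions in incomplete markets.

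**Keywords:** Portfolio optimization, dynamic programming equations, incomplete markets, closed-form solutions, differential Galois theory.

## 1 Introduction

Merton's investment and consumption problem has a simple explicit solution when the market coefficients are constant. Once the interest rate or the risk premium fluctuates, explicit solutions become rare. Pang [P2] obtained one for log utility, with a Vasicek interest rate correlated with the stock. He remarked that for other power utilities the dynamic programming equation (DPE) is nonlinear and usually cannot be solved. He also proposed the CIR interest rate for further study. The present paper asks exactly when this equation can be solved.

Much of the literature is organized around that question. Without intermediate consumption, Kim and Omberg [KO] and Zariphopoulou [Z] solved one-factor models in incomplete markets. With consumption, the exact solutions of Wachter [W] and Liu [L] require a complete market. Kraft, Seifried and Steffensen [KSS] found a restriction on recursive preferences which makes the DPE linear. For time-additive utility it again amounts to log utility or completeness. In the remaining cases, Campbell and Viceira [CV] gave approximations, while Fleming and Pang [F-P, P1], Guasoni and Wang [GW], and Gutekunst, Herdegen and Hobson [GHH] constructed solutions from subsolutions and supersolutions. The October 2026 version of [GHH] records that no closed form is known for the infinite-horizon problem apart from log utility and complete markets. The negative results known to us exclude a particular ansatz, such as the exponential of a polynomial [KGH].

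We allow a much larger class of formulas. It contains the elementary, hypergeometric and elliptic functions. It is closed under integration, composition and inversion, and under solving first-order equations and linear equations of any order. For the three families of Section 2, with non-log power utility, an incomplete market and a finite value function, we prove the following.

* If relative risk aversion exceeds one, neither the value function nor the optimal consumption rate has a closed form, even on a small interval. There are no exceptional parameter values. For the CIR model proposed in [P2], the same holds for risk aversion below one.
* In the Gaussian and Heston-type models with risk aversion below one, a closed form exists exactly when the identity (2.9) holds. In the Heston-type models one value of the discount rate is left undecided.
* The identity has solutions with plausible parameters in Pang's Vasicek model. We give the value function and the optimal controls explicitly.

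So log utility and completeness are not the only solvable cases. In the Gaussian models there is exactly one further family.

The nonexistence proof belongs to the tradition of the irreducibility theorems of Nishioka [N] and Umemura [U] for the first Painlevé equation. The use of differential forms goes back to Ax [A] and Rosenlicht [R]; see Jaoui and Kirby [JK] for implicitly defined elementary functions. The idea of studying variational equations near a simple invariant set comes from Morales-Ruiz, Ramis and Simó [MRS] and Casale and Weil [CW]. Here the invariant set is that of zero consumption. We need a conclusion about one particular solution and an arbitrary real exponent, so we give a direct proof.

The problem is formulated in Section 2, and Section 3 identifies the value function with a solution of the DPE. Section 4 shows that a closed form forces a polynomial relation among the variations of this solution. Section 5 analyzes that relation and proves the main result, Theorem 5.1. The explicit solutions are given in Section 6, and extensions are discussed in Section 7.

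## 2 Problem Formulation

Let $W^1,W^2$ be independent Brownian motions and $\tilde W=\rho W^1+\sqrt{1-\rho^2}\,W^2$, where $|\rho|\le1$. The factor takes values in an interval $I$ and satisfies

$$dz_t=f(z_t)dt+\sqrt2\,d\tilde W_t,\qquad f(z)=\frac{\nu}{z}-\kappa z,\quad \kappa>0. \tag{2.1}$$

The stock is driven by $W^1$, so the market is complete when $|\rho|=1$. The interest rate is $r(z_t)$ and the market price of risk is $\theta(z_t)$. We consider three families.

* **(G)** $I=\mathbf R$ and $\nu=0$. The functions $r,\theta$ are affine and not both constant.
* **(H)** $I=(0,\infty)$, $\nu\ge1$, $r=r_0+r_2z^2$ and $\theta=\theta_1z$, with $r_2\ge0$ and $(r_2,\theta_1)\ne(0,0)$.
* **(C)** $I=(0,\infty)$, $\nu\ge1$, $r=r_2z^2$ and $\theta=(b-r)/\sigma_1$, with $r_2,\sigma_1>0$.

Family (G) contains the Vasicek model of [P2] and the model of [KO, W]. In (H) and (C), $z_t^2$ is a CIR process and $\nu\ge1$ is the Feller condition. Family (H) contains Heston's model, and (C) is model (6.2) of [P2].

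Let $\pi_t$ be the fraction of wealth in the stock multiplied by the stock's volatility. Let $c_t\ge0$ be the ratio of consumption to wealth. Then wealth satisfies

$$dx_t=x_t[(r+\theta\pi_t-c_t)dt+\pi_t\,dW^1_t],\qquad x_0=x>0. \tag{2.2}$$

A control is admissible if it is progressively measurable and $\int_0^T(\pi_t^2+c_t)dt<\infty$ a.s. for all $T$. Fix $\gamma<1$, $\gamma\neq0$, and write $R=1-\gamma$ for the relative risk aversion. The value function is

$$V(x,z)=\sup_{\pi,c}E_{x,z}\int_0^\infty e^{-\beta t}\frac{(c_tx_t)^\gamma}{\gamma}dt. \tag{2.3}$$

Its DPE is

$$\beta V=\max_\pi\Big[\theta\pi xV_x+\tfrac12\pi^2x^2V_{xx}+\sqrt2\rho\pi xV_{xz}\Big]+rxV_x+fV_z+V_{zz}+\max_{c\ge0}\Big[\frac{(cx)^\gamma}{\gamma}-cxV_x\Big]. \tag{2.4}$$

Substitute $V=x^\gamma g(z)^R/\gamma$ with $g>0$, and put $u=g'/g$. This gives

$$u'+\mu u^2+mu-q+\frac1g=0, \tag{2.5}$$

where

$$\mu=1-\gamma(1-\rho^2),\qquad m=f+\frac{\sqrt2\gamma\rho}{R}\theta,\qquad q=\frac1R\Big[\beta-\gamma r-\frac{\gamma\theta^2}{2R}\Big]. \tag{2.6}$$

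The maxima in (2.4) are attained at

$$\pi^*=\frac\theta R+\sqrt2\rho u,\qquad c^*=\frac1g. \tag{2.7}$$

We have $\mu>0$, and $\mu=1$ exactly when $|\rho|=1$. In all three families $q$ is a nonconstant polynomial, and

$$m=\frac\nu z+m_0+m_1z+m_2z^2,$$

with $m_2=0$ in (G) and $m_0=m_2=0$ in (H). With $h=g^\mu$, equation (2.5) becomes

$$Lh+\mu h^p=0,\qquad Lh=h''+mh'-\mu qh,\qquad p=1-\frac1\mu<1. \tag{2.8}$$

We now say what a closed form is. Given a class $\mathcal C$ of functions of one variable, an *expression* is a function of several variables obtained from the variables and complex constants by finitely many additions, multiplications and substitutions into members of $\mathcal C$.

**Definition 2.1** *Let $\mathcal C$ be the smallest class of holomorphic functions, each defined on an open disc, with the following properties.*

1. *If $y_1,\dots,y_n$ satisfy $A_i(z,y_1,\dots,y_n)=0$ for expressions $A_1,\dots,A_n$, and $\det(\partial A_i/\partial y_j)$ is not identically zero along them, then each $y_j\in\mathcal C$.*
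2. *If $A(z,y,y')=0$ for an expression $A$, and $\partial A/\partial y'$ is not identically zero along $y$, then $y\in\mathcal C$.*
3. *If a vector $y$ solves a linear system $y'=Ay$ whose matrix has entries in $\mathcal C$, then its components are in $\mathcal C$.*
4. *If $y\in\mathcal C$, then $y'\in\mathcal C$.*

*A real analytic function on $I$ has a closed form if its extension to some disc centered in $I$ belongs to $\mathcal C$.*

Property 1 includes arithmetic operations, algebraic functions, composition and inversion. In particular, parametric formulas are allowed. Infinite series and integrals over a parameter are not operations of the class, although their results often belong to it. For example, $g$ has a closed form when $\mu=1$, because (2.8) is then linear.

The other solvable case is described by the identity

$$(4\mu-1)^2q+2(4\mu-1)m'+2(2\mu-1)m^2\equiv0. \tag{2.9}$$

In family (H) with $\gamma>0$, and only there, the proof of necessity will require

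$$\beta\ne\gamma r_0-\frac{R(\nu+1)m_1}{2\mu}. \tag{2.10}$$

## 3 Properties of the Value Function

We need to know that $V$ solves the DPE whenever it is finite, with no further conditions on the parameters. The method is that of [F-P, P2, GHH], and we include the details.

A positive $C^2$ function is a *subsolution* if $Lh+\mu h^p\ge0$ and a *supersolution* if $Lh+\mu h^p\le0$. Solutions are also understood to be positive. They are real analytic. We write $O\Subset I$ if $O$ has compact closure in $I$.

**Lemma 3.1** *Let $O\subset I$ be an open interval.*

*(a) The quotient of a subsolution by a supersolution has no local maximum with value greater than $1$.*

*(b) A monotone sequence of solutions on $O$ with a finite positive limit at one point converges to a solution. This remains true if $\beta$ varies along a convergent sequence. If $O\Subset I$, every supersolution on $O$ is bounded.*

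*(c) If there is a supersolution on $O$, there is a solution on $O$ lying below all supersolutions. When $O=I=(0,\infty)$, this minimal solution is bounded near $0$.*

**Proof.** (a) At a local maximum of $h_1/h_2$ we have $Lh_1/h_1\le Lh_2/h_2$. Hence $h_1^{p-1}\ge h_2^{p-1}$ there, that is, $h_1\le h_2$.

(b) For a supersolution, $v=h'/h$ satisfies $v'\le K-v^2/2$, where $K$ depends only on local bounds for $m$ and $q$. A very negative value of $v$ would force a blow-up just to the right, and a very positive value would force one just to the left. So $v$ is locally bounded, uniformly in $h$. Together with the equation, this gives local $C^2$ convergence. If $O\Subset I$, then $(\log h)''\le K$ on $O$, so $h$ is bounded.

(c) Let $\bar h$ be a supersolution, and let intervals $O_n\Subset O_{n+1}$ exhaust $O$. A small constant $\epsilon\in(0,1)$ is a subsolution on $\bar O_n$ and lies below $\bar h$. The subsolution–supersolution theorem [Pa] gives a solution $h_{n,\epsilon}$ on $O_n$ between $\epsilon$ and $\bar h$, with boundary values $\epsilon$.

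By (a), $h_{n,\epsilon}$ increases with $\epsilon$. It also dominates a fixed small multiple of the principal Dirichlet eigenfunction of $L$ on $O_n$, which is a subsolution since $p<1$. Hence $h_{n,\epsilon}$ decreases to a solution $h_n$ as $\epsilon\downarrow0$. By (a), $h_n$ lies below every supersolution defined near $\bar O_n$. Therefore $h_n$ increases to the minimal solution.

Finally, suppose $O=I=(0,\infty)$. For small $\delta$ we have $L(2\delta^2-z^2)\le-1$ on $(0,\delta]$. So $K(2\delta^2-z^2)$ is a supersolution there for large $K$. If also $K\delta^2\ge\max(1,\bar h(\delta))$, it dominates $h_{n,\epsilon}$ for all large $n$, by (a). **Q.E.D.**

**Theorem 3.1 (Verification Theorem)** *$V$ is finite at some point if and only if (2.8) has a solution on $I$. In that case $V=x^\gamma g^R/\gamma$, where $h=g^\mu$ is the minimal solution, and the controls (2.7) are optimal.*

**Proof.** Let $O=I$ or $O\Subset I$, and suppose that $h=g^\mu$ is the minimal solution on $O$. Let $\tau_n\uparrow\tau$ be the exit times of the factor from $O_n$ and $O$. On $[0,\tau)$ let $x^*_t$ and $C^*_t$ be wealth and consumption under (2.7). Put $Y_t=e^{-\beta t}(C_t^*)^{-R}$. Ito's rule and (2.5) give

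$$dY=Y\big[-r\,dt-\theta\,dW^1+R\sqrt{2(1-\rho^2)}\,u\,dW^2\big].$$

For any admissible control with consumption $C_t=c_tx_t$, the process $Y_tx_t+\int_0^tYC$, stopped at $\tau_n$, is a nonnegative local martingale. Thus

$$E\int_0^\tau Y_tC_t\,dt\le xY_0. \tag{3.1}$$

We claim that $C^*$ attains equality. The product $Y_tx_t^*$ equals $xY_0\exp(-\int_0^tc^*)$ times a stochastic exponential. The corresponding change of measure turns the drift of the factor into $m+2h'/h$. By Girsanov's theorem and the Feynman–Kac formula,

$$E\int_0^{\tau_n}Y_tC_t^*\,dt=xY_0(1-\chi_n(z)),$$

where $\chi_n=1$ on $\partial O_n$ and

$$\hat L\chi_n:=\chi_n''+(m+2h'/h)\chi_n'=c^*\chi_n.$$

The functions $\chi_n$ decrease to a solution $\chi$ of this linear equation on $O$, with $0\le\chi\le1$.

Put $\xi=1-\chi/2$ and $\omega=\xi^{\min(\mu,1)}$. Then $\hat L\xi=c^*(\xi-1)$, and

$$L(h\omega)+\mu(h\omega)^p=h\big[\hat L\omega+\mu c^*(\omega^p-\omega)\big].$$

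If $\mu\ge1$, the bracket equals $\mu c^*[\xi^p-1-p(\xi-1)]$, which is nonpositive because $0\le p<1$. If $\mu<1$, it equals $\mu(\mu-1)\xi^{\mu-2}(\xi')^2\le0$. So $h\omega$ is a supersolution. Minimality forces $\chi=0$, which proves the claim.

By concavity, $e^{-\beta t}C^\gamma/\gamma\le YC^*/\gamma+Y(C-C^*)$. Hence the expected utility collected before $\tau$ is at most $xY_0/\gamma=x^\gamma g^R/\gamma$, with equality for $C^*$. For $O=I$ this proves the formula for $V$ and the optimality of (2.7). For $O\Subset I$ it gives

$$g(z)^R\le\gamma V(1,z). \tag{3.2}$$

Indeed, if $\gamma<0$ the utility after $\tau$ is negative. If $\gamma>0$, use (2.7) until $\tau_n$ and let $n\to\infty$.

Conversely, suppose $V(1,z_0)$ is finite, and fix $O\Subset I$ containing $z_0$. Consider the set of discount rates for which a supersolution exists on $O$. It contains all large rates, since the constant $1$ is then a supersolution, and it is a half-line. It is open, because if $h$ is a bounded supersolution, then $2h$ is a supersolution for slightly smaller rates. Write it as $(\beta^*,\infty)$.

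Suppose $\beta\le\beta^*$. The minimal solutions increase as the rate decreases to $\beta^*$. They are bounded at $z_0$ by (3.2), since $\gamma V$ is nonincreasing in the rate. Lemma 3.1(b) then gives a solution for $\beta^*$, a contradiction. So a minimal solution for $\beta$ exists on every such $O$. These solutions increase with $O$ and are bounded at $z_0$, so they converge to a solution on $I$. **Q.E.D.**

When $V$ is finite, $g$ denotes the function in Theorem 3.1.

**Lemma 3.2** *The function $g$ is not algebraic over $\mathbf C(z)$.*

**Proof.** Suppose it is. Every branch of $g$ then satisfies (2.5) and has a Puiseux expansion at infinity. Let $e=\deg q\ge1$. In each family $m=O(z^e)$ at infinity. Since $u=O(1/z)$, equation (2.5) gives $1/g\sim q$ on every branch.

If $g_1,g_2$ were distinct branches, then $g_1/g_2-1\sim Kz^{-\alpha}$ with $K\ne0$ and $\alpha>0$. So $u_1-u_2=O(z^{-\alpha-1})$. Subtracting the two equations would give $1/g_2-1/g_1=O(z^{e-\alpha-1})$, whereas this difference has exact order $z^{e-\alpha}$. Thus $g$ is rational and vanishes at infinity.

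A pole of order $\alpha$ at a regular point $z_1$ of $m$ would leave the uncancelled term $(\alpha+\mu\alpha^2)(z-z_1)^{-2}$ in (2.5). In (H) and (C), Lemma 3.1(c) also excludes a pole at $0$. Hence $g=0$, a contradiction. **Q.E.D.**

## 4 Properties of Closed-Form Functions

The idea of this section is that a transcendental closed form contains a constant of integration which can be varied. The successive derivatives with respect to that constant cannot all be algebraically independent.

Let $\mathcal M$ be the field of meromorphic functions on a disc, and let $\Omega$ be its space of Kähler differentials over $\mathbf C$. Recall that elements of $\mathcal M$ are algebraically independent over $\mathbf C$ if and only if their differentials are linearly independent over $\mathcal M$ [R]. Let $\mathcal N$ be the kernel of the linear map $\Omega\to\mathcal M$ sending $da$ to $a'$. Then $\Omega=\mathcal N\oplus\mathcal M\,dz$. Put

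$$[a]=da-a'\,dz\in\mathcal N.$$

The map $a\mapsto[a]$ is a derivation, and

$$d[a]=-[a']\wedge dz. \tag{4.1}$$

**Definition 4.1** *A chain is a finite sequence of $\mathcal M$-subspaces $0=\mathcal N_0\subset\mathcal N_1\subset\dots\subset\mathcal N$ in which each step has one of two types.*

*(i) $\mathcal N_i$ is spanned by $\mathcal N_{i-1}$ and one form $\omega$, with $d\omega\in\mathcal N_i\wedge\Omega$.*

*(ii) $\mathcal N_i$ is spanned by $\mathcal N_{i-1}$ and finitely many forms $\omega$, each with $d\omega\in\mathcal N_i\wedge\mathcal N_i+\mathcal N_{i-1}\wedge\Omega$.*

*The union of all members of all chains is denoted by $\mathcal T$.*

One chain can be appended to another by adding the last member of the first to every member of the second. Hence $\mathcal T$ is a subspace. Each member of a chain is *integrable*, meaning that $d\mathcal N_i\subset\mathcal N_i\wedge\Omega$. Reducing (4.1) modulo $\mathcal N_i$ therefore shows that

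$$[a]\in\mathcal N_i\ \Longrightarrow\ [a']\in\mathcal N_i. \tag{4.2}$$

**Lemma 4.1** *If $y\in\mathcal C$, then $[y]\in\mathcal T$.*

**Proof.** We use induction on the construction of $y$, for all discs at once. Pullback by a nonconstant holomorphic map $a$ between discs embeds one field of meromorphic functions in the other. It commutes with $d$ and preserves $\mathcal N$. After taking spans, it sends chains to chains. So if the lemma holds for $\phi$, then

$$[\phi(a)]-\phi'(a)[a]=a^*[\phi]\in\mathcal T.$$

For constant $a$ the left side is zero. Consequently, for an expression $A$ built from functions already treated, and any holomorphic $y_j$ along which it is defined,

$$[A(z,y_1,\dots,y_n)]\equiv\sum_j\frac{\partial A}{\partial y_j}[y_j]\pmod{\mathcal T}.$$

For property 1 of Definition 2.1, invert the Jacobian in this formula. For property 2, the formula gives $[y']\in\mathcal M[y]+\mathcal T$. By (4.1), adjoining $[y]$ to a suitable chain is then a step of type (i).

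For property 3, let $Y$ be a fundamental matrix and put $\omega=Y^{-1}[Y]$. Differentiating $Y\omega=dY-AY\,dz$ gives

$$d\omega=-\omega\wedge\omega-Y^{-1}[A]Y\wedge dz.$$

So adjoining the entries of $\omega$ to a chain containing those of $[A]$ is a step of type (ii). Property 4 follows from (4.2). **Q.E.D.**

Write $k=\mathbf C(z)$ and $D=d/dz$.

**Lemma 4.2** *Let $g\in\mathcal C$ be transcendental over $k$. There is a $D$-stable field $\mathcal K\supset k(g)$ of finite transcendence degree over $k$, with a derivation $\delta:\mathcal K\to\mathcal K$ such that*

$$\delta k=0,\qquad \delta g=1,\qquad \delta D-D\delta=(\delta g')\,\delta.$$

**Proof.** We have $[g]\ne0$. Take a chain and an index $i$ with $[g]\in\mathcal N_i\setminus\mathcal N_{i-1}$.

There is an integrable hyperplane $\mathcal N'$ of $\mathcal N_i$ which does not contain $[g]$. For a step of type (i), take $\mathcal N_{i-1}$. For a step of type (ii), choose a basis of $\mathcal N_i/\mathcal N_{i-1}$ among the adjoined forms, and omit one form which occurs in $[g]$. Let $\mathcal N'$ be spanned by the others and $\mathcal N_{i-1}$. It is integrable because $\mathcal N_i\wedge\mathcal N_i\subset\mathcal N'\wedge\Omega$.

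Let $\mathcal K=\{a:[a]\in\mathcal N_i\}$. This field is $D$-stable by (4.2). Its transcendence degree is finite because $\mathcal N_i$ has finite dimension. For $a\in\mathcal K$ we can write uniquely

$$da\equiv(\delta a)\,dg+(\varepsilon a)\,dz\pmod{\mathcal N'}.$$

This defines derivations $\delta,\varepsilon:\mathcal K\to\mathcal M$, with $\delta k=0$, $\delta g=1$ and $D=\varepsilon+g'\delta$. Integrability of $\mathcal N'$ gives

$$d(\delta a)\wedge dg+d(\varepsilon a)\wedge dz=0\quad\text{in }\textstyle\bigwedge^2(\Omega/\mathcal N').$$

By Cartan's lemma, $d(\delta a)$ and $d(\varepsilon a)$ are combinations of $dg$ and $dz$ modulo $\mathcal N'$, with a symmetric coefficient matrix. So $\delta$ and $\varepsilon$ preserve $\mathcal K$ and commute. The commutation formula follows. **Q.E.D.**

Next we write down the variational equations of (2.5). Introduce indeterminates $c$, $u_j$ $(j\ge0)$ and $\ell_j$ $(j\ge1)$. They stand for $1/g$ and for the $j$-th derivatives of $u$ and $\log g$ with respect to a parameter. Define a derivation $\partial$ over $k$ by

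$$\partial c=-\ell_1c,\qquad \partial u_j=u_{j+1},\qquad\partial\ell_j=\ell_{j+1}.$$

Extend $D$ to $\mathcal R_n=k[c,u_0,\dots,u_n,\ell_1,\dots,\ell_n]$ by

$$Dc=-u_0c,\qquad D\ell_j=u_j,\qquad Du_j=\partial^j(q-mu_0-\mu u_0^2-c). \tag{4.3}$$

**Lemma 4.3** *Suppose (2.5) has a solution $g\in\mathcal C$ which is transcendental over $k$. Then for some $n$ there is $P\in\mathcal R_n\setminus k$, not divisible by $c$, such that*

$$DP=(\Lambda_0+\Lambda_1u_0)P,\qquad\Lambda_0,\Lambda_1\in k. \tag{4.4}$$

**Proof.** Adjoin indeterminates $\lambda_0,\lambda_1,\dots$ to the field $\mathcal K$ of Lemma 4.2. Define $\partial=\lambda_0\delta$ on $\mathcal K$, and set

$$\partial\lambda_j=\lambda_{j+1},\qquad D\lambda_j=\partial^j(\lambda_0\,\delta g').$$

By Lemma 4.2, $D$ and $\partial$ commute. Hence the elements

$$c=1/g,\qquad u_j=\partial^j(g'/g),\qquad\ell_j=\partial^{j-1}(\lambda_0/g)$$

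satisfy (4.3).

The $2n+2$ elements of order at most $n$ lie in $\mathcal K(\lambda_0,\dots,\lambda_{n-1})$. So they are algebraically dependent over $k$ for large $n$. For the least such $n$, their transcendence degree is exactly $2n+1$. If $n=0$, this is because $g$ is transcendental. If $n\ge1$, it is because $\ell_n$ involves the new indeterminate $\lambda_{n-1}$.

The ideal of relations in $\mathcal R_n$ is therefore a prime ideal of height one, so it has a single generator $P$. This generator is irreducible and is not a multiple of $c$, since $1/g\ne0$. The ideal is $D$-stable, so $DP=\Lambda P$ for some $\Lambda\in\mathcal R_n$.

Give $u_j,\ell_j$ weight $j$ and $c$ weight $0$. Then $D$ preserves weight, so $\Lambda\in k[c,u_0]$. Now give $\ell_j,u_j,c$ the weights $0,1,2$. Then $D$ raises weight by at most one, so $\Lambda=\Lambda_0+\Lambda_1u_0$. **Q.E.D.**

## 5 Classification of the Solvable Cases

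We first put (2.8) in Emden–Fowler form by the classical Liouville substitution. We work on a disc in $\mathbf C\setminus\{0\}$, which is shrunk whenever necessary. Let $M'=m$, and let $\psi_1,\psi_2$ solve

$$\psi''=J\psi,\qquad J=\mu q+\frac{m^2}4+\frac{m'}2, \tag{5.1}$$

with $\psi_1\psi_2'-\psi_1'\psi_2=1$. Put

$$\hat h=e^{-M/2}\psi_1,\qquad s=\psi_2/\psi_1,\qquad h=\hat hw.$$

Then $L\hat h=0$ and $s'=\psi_1^{-2}$. Equation (2.8) becomes

$$w_{ss}=Fw^p,\qquad F=-\mu\,e^{(1-p)M/2}\psi_1^{p+3}. \tag{5.2}$$

We have

$$\mu\frac{F_z}{F}=\frac m2+(4\mu-1)\frac{\psi_1'}{\psi_1}. \tag{5.3}$$

It follows that *$F$ is constant for some choice of $\psi_1$ if and only if (2.9) holds*. For $\mu=1/4$, both conditions say that $m\equiv0$. Otherwise, both say that $\exp(-M/(8\mu-2))$ solves (5.1).

We will show that (4.4) forces $F$ to satisfy a linear equation in $s$, and then that $F$ is constant for a suitable basis. We begin with a lemma on polynomials in variables $a_j,b_j$, where $\partial a_j=a_{j+1}$ and $\partial b_j=b_{j+1}$.

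**Lemma 5.1** *Let $p<1$, $p\ne0$. Let $Q\in\mathbf C[a_0,\dots,a_n,b_0,\dots,b_n]$ be nonzero and homogeneous of degree $N\ge1$. Then*

$$Z_sQ:=\sum_{j=0}^n\partial^j\big((a_0+sb_0)^p\big)\Big(\frac{\partial Q}{\partial b_j}-s\frac{\partial Q}{\partial a_j}\Big)$$

*is not independent of $s$.*

**Proof.** Regard $Q$ as a function of the $n$-jet of a parametrized curve in the $(a,b)$-plane. Work in a small region where $b\ne0$ and $a+sb\ne0$. A vector field acts on $Q$ by moving the curve, and the result depends only on the values of the field along the curve. The holomorphic fields which annihilate $Q$ form a Lie algebra $\mathfrak g$. In this language, $Z_sQ$ is the action of $(a+sb)^p(\partial_b-s\partial_a)$.

Suppose $Z_sQ$ is independent of $s$. Differentiating in $s$ shows that $\mathfrak g$ contains the Hamiltonian field $\mathcal H_a\partial_b-\mathcal H_b\partial_a$ of $\mathcal H=b(a+sb)^p$. In the area-preserving coordinates $\xi=a/b$, $\eta=b^2/2$, this Hamiltonian is a constant multiple of $\eta^e(\xi+s)^p$, where $e=(p+1)/2\ne1$.

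Since $p$ is not a nonnegative integer, the functions $(\xi+s)^p$ span all jets of any given order at any given point. So $\mathfrak g$ contains the field of $\eta^e\phi(\xi)$ for every holomorphic $\phi$. If $e\ne0$, taking a Poisson bracket with $\eta^e$ shows that it also contains the field of every $\eta^{2e-1}\phi(\xi)$.

Consider a curve which is a graph $\eta=Y(\xi)$. We can choose a Hamiltonian $\mathcal H$, with field in $\mathfrak g$, such that

$$\mathcal H=2\int Y\,d\xi,\qquad\mathcal H_\eta=0\qquad\text{on the curve}.$$

If $e=0$, take $\mathcal H=2\int Y\,d\xi$. Otherwise take $\mathcal H=\eta^e\phi_1+\eta^{2e-1}\phi_2$. The two conditions then form a linear system for $\phi_1,\phi_2$ with determinant $(e-1)Y^{3e-2}\ne0$.

Along the curve, the field of $\mathcal H$ equals $2\eta\partial_\eta=a\partial_a+b\partial_b$. By Euler's identity, $NQ$ vanishes at the jets of the curve. Such jets fill an open set, so $Q=0$, a contradiction. **Q.E.D.**

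**Lemma 5.2** *Let $\mu\ne1$, and suppose there is a polynomial $P$ as in Lemma 4.3. Then, for every choice of $\psi_1,\psi_2$, there are polynomials $\alpha_j\in\mathbf C[s]$, not all zero, such that*

$$\sum_j\alpha_j(s)\frac{d^jF}{ds^j}=0. \tag{5.4}$$

**Proof.** *Step 1. Change of variables.* Introduce indeterminates $w_j,v_j$ for the parameter derivatives of $w$ and $w_s$, and an indeterminate $y$ for $w^{p-1}$. Substitute

$$c=\hat h^{p-1}y,\qquad\mu\ell_j=\partial^{j-1}\frac{w_1}{w_0},\qquad\mu u_j=\partial^j\Big(\frac{\hat h'}{\hat h}+s'\frac{v_0}{w_0}\Big).$$

This triangular substitution identifies $\mathcal M\otimes_k\mathcal R_n$ with the ring of polynomials over $\mathcal M$ in $y$ and the ratios $w_j/w_0$, $v_j/w_0$. By (5.2), $D/s'$ becomes

$$\tilde D=D_0+(p-1)\frac{v_0}{w_0}\,y\frac{\partial}{\partial y}+FyX,$$

where

$$D_0=\frac{\partial}{\partial s}+\sum_jv_j\frac{\partial}{\partial w_j},\qquad X=\sum_jw_0^{1-p}\,\partial^j(w_0^p)\frac{\partial}{\partial v_j}.$$

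The coefficients of $X$ involve only integer powers of $w_0$.

*Step 2. A first integral.* The term of $P$ free of $y$ is nonzero. Write it as $H_0/w_0^N$, where $N\ge0$ and $H_0$ is a homogeneous polynomial of degree $N$ in the $w_j,v_j$, not divisible by $w_0$. Put $H=w_0^NP=\sum_iH_iy^i$. By (4.4),

$$\tilde DH=\Big(\tilde\Lambda_0+\tilde\Lambda_1\frac{v_0}{w_0}\Big)H$$

for some $\tilde\Lambda_0,\tilde\Lambda_1\in\mathcal M$. Since $D_0H_0$ is a polynomial, the terms free of $y$ show that $\tilde\Lambda_1=0$. After multiplying $H$ by $\exp(-\int\tilde\Lambda_0\,ds)$, we have $\tilde DH=0$. Thus $D_0H_0=0$, and

$$D_0H_i+i(p-1)\frac{v_0}{w_0}H_i=-F\,XH_{i-1},\qquad i\ge1. \tag{5.5}$$

We claim that $N\ge1$. Otherwise $H_0$ is constant. Take the least $i\ge1$ with $H_i\ne0$, and write $H_i=\tilde H/w_0^{N'}$ with $N'\ge0$ and $\tilde H$ a polynomial not divisible by $w_0$. Then (5.5) gives

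$$w_0D_0\tilde H=\big(N'+i(1-p)\big)v_0\tilde H,$$

which is impossible because $N'+i(1-p)>0$.

The variables $a_j=w_j-sv_j$ and $b_j=v_j$ are annihilated by $D_0$. So $H_0=Q(a,b)$, where $Q$ has constant coefficients and is homogeneous of degree $N\ge1$. Moreover,

$$XH_0=w_0^{1-p}Z_sQ.$$

*Step 3. The lowest power of $w_0$.* By Lemma 5.1, $XH_0\ne0$. It is a Laurent polynomial in $w_0$ whose coefficients are complex polynomials in $s$ and the other $w_j,v_j$. Let $i_0$ be its lowest exponent. We claim that

$$p+i\ne0\quad\text{for all integers }i<i_0. \tag{5.6}$$

If not, $p$ is a negative integer and $p-1+i_0\ge0$. Then $Z_sQ$ is a polynomial in $s$ and the $a_j,b_j$. For fixed $a_j,b_j$ with $b_0\ne0$, its definition shows that it is $O(|s|^{p+1})=O(1)$ as $s\to\infty$. So it is independent of $s$, contrary to Lemma 5.1.

*Step 4. The linear equation.* In (5.5) with $i=1$, substitute $v_j=b_j$ for $j\ge0$ and $w_j=a_j+sb_j$ for $j\ge1$, where the $a_j,b_j$ are now complex numbers. Choose them so that $b_0\ne0$ and the coefficient of $w_0^{i_0}$ in $XH_0$ remains nonzero. Under this substitution $D_0$ becomes $\partial_s+b_0\partial_{w_0}$. Write

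$$H_1=\sum_iB_iw_0^i,\qquad -XH_0=\sum_{i\ge i_0}A_iw_0^i.$$

Both sums are finite, with $B_i\in\mathcal M$, $A_i\in\mathbf C[s]$ and $A_{i_0}\ne0$. We obtain

$$\frac{dB_i}{ds}+(p+i)b_0B_{i+1}=A_iF,\qquad i\in\mathbf Z. \tag{5.7}$$

By (5.6) and upward induction, $B_i=0$ for $i\le i_0$. Starting at $i=i_0$, and as long as $p+i\ne0$, equation (5.7) expresses $B_{i+1}$ as a differential operator applied to $F$. This operator has coefficients in $\mathbf C[s]$ and exact order $i-i_0$, its leading coefficient being a nonzero multiple of $A_{i_0}$. There is a first $i\ge i_0$ with $(p+i)B_{i+1}=0$. For this $i$, (5.7) is a nontrivial equation of the form (5.4). **Q.E.D.**

The next lemma uses two standard facts of Picard–Vessiot theory [PS]. The differential automorphisms of $k(\psi_1,\psi_2,\psi_1',\psi_2')$ over $k$ form an algebraic subgroup $G$ of $SL_2(\mathbf C)$. The elements fixed by its identity component $G^0$ are algebraic over $k$, and those fixed by $G$ lie in $k$.

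**Lemma 5.3** *Let $\mu\ne1$ and let $V$ be finite. In family (H) with $\gamma>0$, assume (2.10). If an equation (5.4) holds for every choice of $\psi_1,\psi_2$, then $F$ is constant for some choice.*

**Proof.** *Step 1. $J$ is not $O(z^{-2})$ at infinity.*

In (G), $J$ is a polynomial. If $J=0$, then $e^{M/2}h$ would be positive and strictly concave on $\mathbf R$, which is impossible.

In (H), write $q=q_0+q_2z^2$. Then

$$J=J_2z^2+J_0+\frac{\nu(\nu-2)}{4z^2},\qquad J_2=\mu q_2+\frac{m_1^2}4,\qquad J_0=\mu q_0+\frac{(\nu+1)m_1}2.$$

If $\gamma<0$, then $J_2>0$. If $\gamma>0$, condition (2.10) says that $J_0\ne0$.

In (C), $q$ is even of degree four and $m_1=-\kappa\neq0$. If $m_2=0$, then $J$ has degree four. Otherwise its cubic coefficient $m_1m_2/2$ is nonzero. So $J$ has degree at least three.

*Step 2. $G$ contains a torus.* By Step 1 and Puiseux expansion at infinity, (5.1) has no nonzero algebraic solution. A unipotent $G^0$ would fix a nonzero solution, so $G^0$ contains a nontrivial torus. Choose the basis so that this torus is

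$$T:\ (\psi_1,\psi_2)\mapsto(t\psi_1,t^{-1}\psi_2),\qquad t\in\mathbf C\setminus\{0\}.$$

It sends $s$ to $t^{-2}s$. Put $E_j=F^{-1}d^jF/ds^j$. By (5.3) and $d/ds=\psi_1^2\,d/dz$, each $E_j$ lies in $k(\psi_1,\psi_1')$, and $T$ multiplies it by $t^{2j}$. Equation (5.4) reads $\sum_j\alpha_j(s)E_j=0$. We remain free to exchange the basis for $(\psi_2,-\psi_1)$.

*Step 3. The case $G^0\ne T$.* Now $G^0$ contains one of the two root subgroups. After an exchange if necessary, it contains all maps $(\psi_1,\psi_2)\mapsto(\psi_1,\psi_2+t\psi_1)$. They fix $E_j$ and send $s$ to $s+t$. Hence $\sum_j\alpha_j(s+t)E_j=0$ for all $t$.

The leading coefficient in $t$ is a nontrivial linear relation among the $E_j$ with constant coefficients. Applying $T$ separates its terms, so some $E_j$ is zero. Thus $F$ is a polynomial in $s$. Then $E_1$ is a rational function of $s$ which is translation invariant and vanishes at infinity. So $E_1=0$ and $F$ is constant.

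*Step 4. The case $G^0=T$.* Now $G$ normalizes $T$, so it sends $\Pi=\psi_1\psi_2$ to $\pm\Pi$. Therefore $\Pi^2$ is rational, with no finite pole except possibly $0$.

Separate the terms $s^iE_j$ in (5.4) according to their weights under $T$. Multiplying one nontrivial component by a power of $s$ gives an Euler equation

$$\mathcal P\Big(s\frac d{ds}\Big)F=0,\qquad 0\ne\mathcal P\in\mathbf C[t]. \tag{5.8}$$

Suppose $\Pi^2$ vanishes at some $z_1\ne0$. Continue the basis to $z_1$ along a path avoiding $0$ and the other zeros of $\Pi^2$. After an exchange if necessary, $\psi_2(z_1)=0$ and $\psi_1(z_1)\ne0$. Then $s$ is a local coordinate at $z_1$, and $F$ is holomorphic and nonzero at $s=0$. By (5.8), only finitely many Taylor coefficients of $F$ are nonzero. So $sE_1$ is a rational function of $s$ which is invariant under scaling and vanishes at $0$. Again $F$ is constant.

*Step 5. The remaining case is impossible.* In this case $\Pi=Kz^{-j}$, with $K\ne0$ and $2j\in\mathbf Z$. From $\psi_1'/\psi_1=(\Pi'-1)/(2\Pi)$ we obtain

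$$J=\frac{z^{2j}}{4K^2}+\frac{j(j+2)}{4z^2},\qquad\frac{F_z}F=\frac{1-p}2m-\frac{p+3}2\Big(\frac jz+\frac{z^j}K\Big). \tag{5.9}$$

By Step 1, $j>-1$. Since $(\log s)'=1/\Pi$, the function $\log s$ is affine in $\zeta=z^{j+1}$. So (5.8) makes $F$ an exponential polynomial in $\zeta$. By analytic continuation of (5.9), it has no zeros with $\zeta\ne0$. Hadamard's factorization theorem gives $F=K'\zeta^le^{\alpha\zeta}$ with an integer $l\ge0$. Comparing with (5.9), we find that

$$m-\frac\nu z\ \text{ is a constant multiple of }z^j,\qquad 2l(j+1)=(1-p)\nu-(p+3)j. \tag{5.10}$$

In (G), $J$ has no pole, so $j=0$. Then $J$ and $m$ are constant, and hence so is $q$. This is a contradiction.

In (C), $m_1\ne0$ forces $j=1$. Then $J$ has degree two, contrary to Step 1.

In (H), $j$ is $0$ or $1$. If $j=0$, then $m_1=0$ and $J_2=0$, contradicting $q_2\ne0$. If $j=1$, then $J_0=0$ and $\nu=3$, and (5.10) gives $l=-p$. Hence $p<0$, so $\gamma>0$, and $J_0=0$ contradicts (2.10). **Q.E.D.**

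We can now prove the main result.

**Theorem 5.1** *Consider a model in family (G), (H) or (C), with $\gamma<1$, $\gamma\ne0$ and $V$ finite. In family (H) with $\gamma>0$, assume (2.10). The following are equivalent.*

*(a) The value function $V(1,\cdot)$ has a closed form.*

*(b) The optimal consumption rate $c^*$ has a closed form.*

*(c) Either $|\rho|=1$ or the identity (2.9) holds.*

*If $\rho\ne0$, these are also equivalent to $\pi^*$ having a closed form.*

**Proof.** By Theorem 3.1 and (2.7), each of (a) and (b) says that $g$ has a closed form. So does the statement about $\pi^*$ when $\rho\ne0$.

Suppose $g$ has a closed form and $|\rho|<1$. By Lemma 3.2, $g$ is transcendental. Lemmas 4.3, 5.2 and 5.3 then show that $F$ is constant for some basis. This is (2.9).

Conversely, if $|\rho|=1$, then (2.8) is linear. If (2.9) holds, choose a basis for which $F$ is constant. Then $w$ is nonconstant and satisfies the first-order equation

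$$w_s^2=2F\int w^p\,dw+\text{constant}.$$

The functions $\hat h$ and $s$ have closed forms, so $g=(\hat hw)^{1/\mu}$ has one too. **Q.E.D.**

**Corollary 5.1** *Let $|\rho|<1$ and let $V$ be finite. If $\gamma<0$ in any of the three families, or if the model is in family (C), then neither $V(1,\cdot)$ nor $c^*$ has a closed form.*

**Proof.** We check that (2.9) fails. Its left side has the same leading behavior as $(4\mu-1)^2q+2(2\mu-1)m^2$ in the cases considered below.

In (G) and (H) with $\gamma<0$, we have $\mu>1$ and the quadratic coefficient of $q$ is nonnegative. The quadratic coefficient of (2.9) then forces $m_1=0$. This makes $q$ bounded at infinity, a contradiction.

In (C), the cubic coefficient of (2.9) gives $(2\mu-1)m_2=0$. The quartic coefficient then gives $\mu=1/4$. So (2.9) says that $m\equiv0$, contradicting $m_1=-\kappa$. **Q.E.D.**

## 6 The Exceptional Family: Explicit Solution

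**Theorem 6.1** *Suppose $|\rho|<1$ and (2.9) holds. Then the model is in family (G) or (H), and $V$ is finite if and only if $m_1<0$. In that case $0<\gamma<1$ and $1/2<\mu<1$. Put*

$$\lambda=\frac1{2\mu-1},\qquad B=\int_{-\pi/2}^{\pi/2}\cos^\lambda t\,dt.$$

*Choose the constant in $M$ so that $\varphi=e^{M/(4\mu-1)}$ is a probability density on $I$, and let $\Phi$ be its distribution function. Define $\Theta:I\to(-\pi/2,\pi/2)$ by*

$$\int_{-\pi/2}^{\Theta(z)}\cos^\lambda t\,dt=B\,\Phi(z). \tag{6.1}$$

*Then $V=x^\gamma g^R/\gamma$ and the controls (2.7) are optimal, where*

$$g(z)=\frac{\cos^{2\lambda}\Theta(z)}{2\lambda B^2\varphi(z)^2}. \tag{6.2}$$

**Proof.** The proof of Corollary 5.1 excludes family (C) and the case $\gamma<0$. Thus $\gamma>0$ and $\mu<1$.

If $\mu=1/4$, then $m\equiv0$ and the model is in (G). At one end of $\mathbf R$ we have $q\to-\infty$. By Sturm comparison there is no positive function with $h''<\mu qh$, so $V$ is infinite.

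Let $\mu\ne1/4$. Since $q$ is nonconstant, (2.9) requires $(2\mu-1)m_1\ne0$, and $q$ is quadratic with a leading coefficient of the sign of $1-2\mu$. That coefficient is negative because $\gamma>0$. So $1/2<\mu<1$ and $-1<p<0$. With $\psi_1=e^{-M/(8\mu-2)}$, we have

$$s'=e^{M/(4\mu-1)},\qquad\hat h=(s')^{-2\mu},\qquad w_{ss}=-\mu w^p.$$

If $m_1>0$, then $s\to\infty$ as $z\to\infty$. A positive solution $w$ would be concave, hence nondecreasing and $O(s)$. Since $-1<p<0$, this gives $\int^\infty w^p\,ds=\infty$ and $w_s\to-\infty$, a contradiction. So $V$ is infinite.

If $m_1<0$, normalize $M$ as stated and take $s=\Phi$. For $w=K\cos^{\lambda+1}\Theta$, equation (6.1) gives

$$w_s=-KB(\lambda+1)\sin\Theta,\qquad w_{ss}=-KB^2(\lambda+1)\cos^{1-\lambda}\Theta.$$

We have $\lambda+1=2\mu\lambda$ and $(\lambda+1)p=1-\lambda$. So $w$ solves the equation when $K^{1/\mu}=1/(2\lambda B^2)$. Then $h_e=\hat hw$ solves (2.8), and $h_e^{1/\mu}$ is the function (6.2). In particular $V$ is finite.

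Let $h$ be the minimal solution. Since $p<0$ and $L\hat h=0$, the function $h+\epsilon\hat h$ is a supersolution for every $\epsilon>0$. The quotient $h_e/(h+\epsilon\hat h)$ is at most $w/\epsilon$, which tends to zero at both ends of $I$. Lemma 3.1(a) gives $h_e\le h+\epsilon\hat h$. Hence $h_e=h$, and Theorem 3.1 completes the proof. **Q.E.D.**

We now specialize to the Vasicek model of [P2]. The stock has drift $b$ and volatility $\sigma_1$, and

$$dr_t=-c_1(r_t-\bar r)dt+\sigma_2\,d\tilde W_t.$$

Here $z=\sqrt2(r-\bar r)/\sigma_2$, $\kappa=c_1$ and $\theta=(b-r)/\sigma_1$. Take any $b$, any $\sigma_1,\sigma_2>0$, and any $0<\gamma<1$ and $|\rho|<1$ with $\gamma(1-\rho^2)<1/2$. Put

$$r_*=b-R\sigma_1^2,\qquad\omega=\frac{\sigma_2}{\sigma_1}\sqrt{\frac{\gamma}{4\mu-2}}.$$

The parabola $q$ has its vertex at $r_*$. Matching the curvature, the vertex and the height in (2.9), with $m_1<0$, gives exactly

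$$c_1=\frac{(4\mu-1)\omega}{2R}-\frac{\gamma\rho\sigma_2}{R\sigma_1},\qquad\bar r=r_*-\frac{\gamma\rho\sigma_1\sigma_2}{c_1},\qquad\beta=\gamma\Big(b-\frac{R\sigma_1^2}2\Big)+\omega. \tag{6.3}$$

The constant $c_1$ is positive, since $4\mu-1\ge2\sqrt{4\mu-2}$ and $\sqrt\gamma>\gamma\rho$. By Theorems 5.1 and 6.1, this five-parameter family lists all the cases of Pang's Vasicek model with non-log power utility, an incomplete market and a finite closed-form value function. As a function of $r$, $\Phi$ is the normal distribution function with mean $r_*$ and variance $\varsigma^2=R\sigma_2^2/\omega$.

When $\gamma(1-\rho^2)=1/3$, equation (6.1) is a cubic in $S=\sin\Theta$. Solving it gives

$$c^*(r)=\frac{8\omega}{3\pi R}\,\frac{e^{-(r-r_*)^2/\varsigma^2}}{(1-S(r)^2)^3},\qquad S(r)=2\sin\Big(\frac13\arcsin\operatorname{erf}\frac{r-r_*}{\sqrt2\,\varsigma}\Big), \tag{6.4}$$

and $V=x^\gamma c^*(r)^{-R}/\gamma$. For example, take $\gamma=4/9$, $\rho=1/2$, $b=0.07$, $\sigma_1=0.2$ and $\sigma_2=0.01$. Then (6.3) gives $c_1\approx0.041$, $\bar r\approx0.037$ and $\beta\approx0.067$.

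In family (H), put $\hat m_1=2m_1/(4\mu-1)$. For $1/2<\mu<1$, the identity (2.9) becomes

$$\nu=\frac{4\mu-1}{2\mu-1},\qquad q=-3\hat m_1-\Big(\mu-\frac12\Big)\hat m_1^2z^2.$$

When $m_1<0$, $\Phi$ is then a gamma distribution function in the CIR variable $z^2$.

**Remark 6.1** *For log utility and for complete markets, the reduced DPE is linear. Formula (6.2) provides an exact benchmark for numerical schemes in which the nonlinear term of (2.8) is present.*

## 7 Extensions and Future Work

For family (G), the proof of Theorem 5.1 used only that $\mu>0$, that $m$ is affine, that $q$ is a nonconstant polynomial, and that $g$ is a positive solution of (2.5) on $\mathbf R$. Any such solution therefore has a closed form if and only if $\mu=1$ or (2.9) holds. For Epstein–Zin preferences with elasticity of intertemporal substitution $\Psi\ne1$, the DPE for the wealth–consumption ratio has the form (2.5), with the same $m$ and

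$$\mu=\frac{\gamma(R+\gamma\rho^2)}{R(\Psi-1)},\qquad q=\Psi\beta-(\Psi-1)\Big(r+\frac{\theta^2}{2R}\Big).$$

So the criterion applies to that equation whenever $\gamma(\Psi-1)>0$. The case $\mu=1$ is the condition of [KSS]. We have not proved a verification theorem for these preferences.

Several questions remain open. In family (H) with $\gamma>0$, we have not decided the single discount rate excluded by (2.10). There $F$ can satisfy an equation (5.4) without being constant, so a finer analysis of (5.5) is needed. The case $\mu<0$, which occurs for recursive preferences, is also not covered. Finally, a finite horizon or a second factor leads to a partial differential equation, for which both the definition of a closed form and the proof would have to be extended.
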